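# Exact conditions for Dynamic Programming with bounded memory in Valuation-Based Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming on a join tree builds the solutions of a factorized valuation by completing partial assignments one node at a time. Roca-Lacostena, Cerquides and Pouly proved that completion from the projections yields exactly the solutions if and only if projective completability holds. For optimization over a commutative selective semiring, they obtained a sufficient condition and a weaker necessary one.

We let each node send one of $k$ states to each of its children. For problems with finite frames over a commutative selective semiring $R$, the least $k$ that always yields exactly the solutions is an algebraic invariant $\ell(R)$, the ladder number. The case $k=1$ closes the gap above, and neither earlier condition is exact. On a binary join tree with $N$ table entries, we compute a description of all solutions in $O(N\mu^2)$ operations, where $\mu\le\ell(R)$ is the least number of states that the instance admits on that tree. Among deterministic algorithms that inspect semiring values only through comparisons, cost $O(N)$ is achievable if and only if $\ell(R)$ is finite. Finally, $\ell(R)$ is finite whenever $R$ is finitely generated, and it is $1$, $2$ or $\infty$ when the multiplication is a continuous operation on a real interval.

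## 1. Introduction

Dynamic programming solves a large problem by splitting it into small overlapping ones. It goes back to Bellman [2] in its serial form, and its non-serial form was developed by Bertelè and Brioschi [3]. Shenoy [16] gave axioms for it, and Pouly and Kohlas [13] formulated it for arbitrary valuation algebras.

Their theory was corrected in [14] and then by Roca-Lacostena, Cerquides and Pouly [15], who also gave necessary conditions. The main result of [15] on the Extend-To-Global-Projection algorithm (EGP) is that it returns the set of all solutions if and only if *projective completability* holds. For optimization over a commutative selective semiring, the characterization in [15] is incomplete. It is sufficient that the semiring be *square multiplicatively cancellative on image*, and necessary that it be *square ordered*. Their other algorithm for all solutions needs weak multiplicative cancellativity. These results leave open what dynamic programming can do when the conditions fail, as they do when utilities are combined by maximum or by truncated sum.

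Later work treats neighbouring questions. Marinescu and Dechter [11] count the optimal solutions of graphical models with real costs. Tziavelis et al. [17] list assignments in order of value over selective semirings. This produces the optimal solutions one by one, at a total cost that grows with their number. Our aim is a description of the whole solution set by local tables, like the one EGP provides.

We study completion in which each node sends one of $k$ *states* to each child, and obtain the following results. From the second item on, $R$ is a commutative selective semiring and frames are finite.

1. In the generic setting of [15], we give a necessary and sufficient condition for deterministic completion with $k$ states (Theorem 2). The case $k=1$ is their theorem on EGP, without its closure hypotheses.
2. Over $R$, $k$ states suffice for all problems if and only if the ladder number $\ell(R)$ is at most $k$ (Theorem 3). In particular, EGP is correct if and only if $ac=bc=ad$ always implies $bd\ge ac$ (Corollary 1).
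3. With no further condition on $R$, one algorithm computes tables with the fewest possible states on a given binary join tree. Its cost is linear in the table size and quadratic in the number of states (Theorem 4).
4. Some comparison algorithm describes all solutions at linear cost if and only if $\ell(R)<\infty$ (Theorem 5).
5. Every finitely generated $R$ has finite ladder number (Theorem 6). For continuous $R$, either two states suffice or there is a superpolynomial lower bound on all binary join trees (Theorem 7).

Several of our tools are known. Theorem 1 adapts the Myhill–Nerode construction and the usual rectangle argument to join trees; see [4, 5] for counterparts in knowledge compilation. Ladders are borrowed from model theory [9]. Our algorithm extends the interval memoization of Abío et al. [1] and Minato et al. [12], from numerical costs on decision diagrams to branching trees and semirings without subtraction. Other sources are credited where they are used.

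Section 2 fixes the notation, and Section 3 treats arbitrary valuation algebras. Section 4 gives the exact conditions for semirings and two counterexamples. Section 5 presents the algorithm and the lower bound. Section 6 deals with finitely generated and continuous semirings, and Section 7 concludes.

## 2. Background

This section recalls join trees, solutions and selective semirings, mostly in the notation of [15].

### 2.1. Valuation algebras and covering join trees

Each variable has a non-empty frame of values. We write $\Omega_X$ for the set of tuples over a finite set $X$ of variables, $\diamond$ for the empty tuple, $\mathbf x^{\downarrow Y}$ for restriction and $\langle\mathbf x,\mathbf y\rangle$ for concatenation.

In a valuation algebra $\Phi$, each valuation $\phi$ has a domain $d(\phi)$ and projections $\phi^{\downarrow Y}$ for $Y\subseteq d(\phi)$. Combination is associative and commutative, has an identity, and satisfies $d(\phi\times\psi)=d(\phi)\cup d(\psi)$. The full axioms are listed in [13, 15].

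A *rooted covering join tree* $\mathcal T$ for $\phi$, or *join tree* for short, is a rooted tree whose nodes $i$ carry a label $\lambda(i)$ and a factor $\psi_i$ such that
$$\phi=\prod_i\psi_i,\qquad d(\psi_i)\subseteq\lambda(i),\qquad \bigcup_i\lambda(i)=d(\phi),$$
and the nodes whose labels contain any given variable form a connected subtree. It is *binary* if every node has at most two children.

The separator $s_i$ is the intersection of $\lambda(i)$ with the label of the parent of $i$, and $s_r=\emptyset$ at the root $r$. Let $Y_i$ be the union of the labels in the subtree rooted at $i$. A variable of $Y_i-s_i$ occurs in no label outside that subtree. Hence $Y_i$ is the disjoint union of $\lambda(i)$ and the sets $Y_j-s_j$, where $j$ ranges over the set $ch(i)$ of children of $i$.

### 2.2. Solutions and projective completability

An extension system gives each $\phi$ a solution set $c_\phi\subseteq\Omega_{d(\phi)}$, and each $\mathbf y\in\Omega_Y$ with $Y\subseteq d(\phi)$ a set of extensions $W_\phi^Y(\mathbf y)$. Put
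$$E(\mathbf y)=\{\mathbf z\in\Omega_{d(\phi)-Y}\mid\langle\mathbf y,\mathbf z\rangle\in c_\phi\}.$$

**Assumption 1.** For all $Y\subseteq d(\phi)$ we have $c_{\phi^{\downarrow Y}}=c_\phi^{\downarrow Y}$, and $W^Y_\phi(\mathbf y)=E(\mathbf y)$ for $\mathbf y\in c_\phi^{\downarrow Y}$.

Both properties belong to the setting of [15]. The first is taken there from [13, Lemma 8.1], and the second is the defining axiom of extension systems applied to $\diamond$.

EGP visits the nodes downwards and extends each partial tuple in all the ways allowed by $\phi^{\downarrow\lambda(i)}$. By Assumption 1 it returns
$$\{\mathbf x\in\Omega_{d(\phi)}\mid \mathbf x^{\downarrow\lambda(i)}\in c_\phi^{\downarrow\lambda(i)}\text{ for all }i\}.\tag{1}$$

*Projective completability* holds on $\Xi\subseteq\Phi$ if the following is true whenever $\phi=\xi_1\times\xi_2\in\Xi$, $X=d(\xi_1)$ and $Y=d(\xi_2)$: every $\mathbf x\in\Omega_{X\cup Y}$ with $\mathbf x^{\downarrow X}\in c_\phi^{\downarrow X}$ and $\mathbf x^{\downarrow Y}\in c_\phi^{\downarrow Y}$ is a solution.

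### 2.3. Selective semirings

Throughout the paper, $R$ is a commutative semiring that is *selective*, meaning that $a+b\in\{a,b\}$. Equivalently, $R$ is a totally ordered commutative monoid with monotone multiplication and an absorbing least element $0$, and addition is the maximum.

In a valuation algebra induced by $R$, frames are finite and valuations are functions $\Omega_X\to R$. Combination is the pointwise product and projection is maximization. The set $W^Y_\phi(\mathbf y)$ consists of the maximizers of $\phi(\langle\mathbf y,\cdot\rangle)$, and $c_\phi$ is the set of tuples at which $\phi$ attains its maximum $M$. Assumption 1 holds. A *problem over $R$* is such a valuation together with a join tree.

The semiring is *square multiplicatively cancellative on image* if $aa=ba$ and $a\ne0$ imply $a=b$. (The restriction to products in [15] is vacuous, since $R$ has a unit.) It is *square ordered* if $aa=ba$ implies $bb\ge aa$.

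## 3. Completing solutions with memory

In this section we define completion with states. We first find the number of states needed by one valuation, and then the condition under which $k$ states suffice for a whole set of valuations.

### 3.1. Completion schemes

**Definition 1.** A *scheme with $k$ states* on $\mathcal T$ gives each node $i$ a set of rows $(q;\mathbf t;(q_j)_{j\in ch(i)})$, where $\mathbf t\in\Omega_{\lambda(i)}$ and $q,q_j\in\{1,\dots,k\}$.

A *run* visits the nodes downwards and chooses one row at each. The row at the root has first entry $1$. The row at any other node $j$ has as first entry the state $q_j$ sent by the row of its parent, and the tuples of the two rows agree on $s_j$. The *output* of the run is the concatenation of the chosen tuples.

The scheme is

- *exact* if its set of outputs is $c_\phi$;
- *deterministic* if, at each node, $\mathbf t$ and $(q_j)$ determine $q$;
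- *backtrack-free* if, once a root row is chosen, every later node has an admissible row whatever the earlier choices were.

In a deterministic scheme, upward induction shows that a tuple over $Y_i$ determines all the states in the subtree of $i$. Each output therefore comes from a single run. By (1), EGP is the one-state scheme whose tuples at $i$ are those of $c_\phi^{\downarrow\lambda(i)}$.

### 3.2. The memory of a factorized valuation

**Definition 2.** For a node $i$ and $\mathbf s\in\Omega_{s_i}$, let
$$\mathcal E(i,\mathbf s)=\{E(\mathbf y)\mid \mathbf y\in\Omega_{Y_i},\ \mathbf y^{\downarrow s_i}=\mathbf s\}-\{\emptyset\}.$$
The *memory* $\mu=\mu(\phi,\mathcal T)$ is the supremum of $1$ and the numbers $|\mathcal E(i,\mathbf s)|$.

**Lemma 1.** Let $\mathbf y,\mathbf y'\in\Omega_{Y_i}$ agree on $\lambda(i)$, and suppose that $E(\mathbf y^{\downarrow Y_j})=E(\mathbf y'^{\downarrow Y_j})$ for every child $j$ of $i$. Then $E(\mathbf y)=E(\mathbf y')$.

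*Proof.* Fix $\mathbf z\in\Omega_{d(\phi)-Y_i}$. Turn $\langle\mathbf y,\mathbf z\rangle$ into $\langle\mathbf y',\mathbf z\rangle$ by overwriting the sets $Y_j-s_j$ one at a time. The step for $j$ replaces $\mathbf y^{\downarrow Y_j}$ by $\mathbf y'^{\downarrow Y_j}$ and changes nothing outside $Y_j$. By hypothesis, it does not affect membership in $c_\phi$. ∎

When $\mu$ is finite, number the members of each family $\mathcal E(i,\mathbf s)$ from $1$. For a solution $\mathbf x$, let $q_i(\mathbf x)$ be the number of $E(\mathbf x^{\downarrow Y_i})$ in $\mathcal E(i,\mathbf x^{\downarrow s_i})$. The *canonical scheme* has at node $i$ the rows
$$\big(q_i(\mathbf x);\ \mathbf x^{\downarrow\lambda(i)};\ (q_j(\mathbf x))_{j\in ch(i)}\big),\qquad \mathbf x\in c_\phi .$$

**Theorem 1.** Let $\mathcal T$ be a join tree for $\phi$.

1. If $\mu$ is finite, the canonical scheme is an exact, deterministic and backtrack-free scheme with $\mu$ states.
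2. If there is an exact scheme with $k$ states, then $\mu\le 2^k-1$. Moreover, $\mu\le k$ if that scheme is deterministic, or if every $\mathcal E(i,\mathbf s)$ is a chain under inclusion.

*Proof.* We begin with statement 1. Determinism follows from Lemma 1. Each row comes from a solution, and that solution supplies an admissible row for each child, so the scheme is backtrack-free. The rows of any solution form a run, because $\{\diamond\}$ is the only possible member of $\mathcal E(r,\diamond)$.

Conversely, take a run with output $\mathbf x$. We claim that $E(\mathbf x^{\downarrow Y_i})$ is non-empty and that its number is the state of the run at $i$. The row at $i$ comes from a solution $\mathbf x'$ that agrees with $\mathbf x$ on $\lambda(i)$. By upward induction, $E(\mathbf x^{\downarrow Y_j})=E(\mathbf x'^{\downarrow Y_j})$ for every child $j$, so Lemma 1 gives the claim. At the root, the claim says that $\mathbf x\in c_\phi$.

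For statement 2, fix $i\ne r$ and $\mathbf s\in\Omega_{s_i}$. Let $B_q$ be the set of tuples over $Y_i$ extending $\mathbf s$ that the subtree of $i$ can produce from state $q$. Let $A_q$ be the set of $\mathbf z$ such that the rest of the tree can produce $\langle\mathbf s,\mathbf z\rangle$ while sending $q$ to $i$. The two parts interact only through $\mathbf s$ and $q$. Exactness therefore gives, for each $\mathbf y$ extending $\mathbf s$,
$$E(\mathbf y)=\bigcup_{q\,:\,\mathbf y\in B_q}A_q .$$
If the scheme is deterministic, the sets $B_q$ are disjoint, so each member of $\mathcal E(i,\mathbf s)$ is one of the $k$ sets $A_q$.

In general, each $E\in\mathcal E(i,\mathbf s)$ is the union of the $A_q$ that it contains. So $E\mapsto\{q\mid A_q\subseteq E\}$ is an injective, inclusion-preserving map into the non-empty subsets of $\{1,\dots,k\}$. There are $2^k-1$ such subsets, and a chain of them has at most $k$ members. ∎

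### 3.3. Necessary and sufficient condition for $k$ states

**Definition 3.** We say that *$k$-completability* holds on $\Xi\subseteq\Phi$ if the following is true whenever $\phi=\xi_1\times\xi_2\in\Xi$, $X=d(\xi_1)$, $Y=d(\xi_2)$ and $\mathbf s\in\Omega_{X\cap Y}$: there are at most $k$ different sets $W_\phi^Y(\mathbf y)$ with $\mathbf y\in c_{\phi^{\downarrow Y}}$ extending $\mathbf s$.

**Theorem 2.** Under Assumption 1, let $\Xi$ be any subset of $\Phi$ and let $k\ge1$. Then $k$-completability holds on $\Xi$ if and only if every $\phi\in\Xi$ has an exact deterministic scheme with $k$ states on each of its join trees.

For $k=1$, these conditions are also equivalent to projective completability on $\Xi$, and to EGP returning $c_\phi$ for all $\phi\in\Xi$ and all join trees.

*Proof.* We prove sufficiency first. Fix $i\neq r$ and $\mathbf s\in\Omega_{s_i}$. Let $\xi_2$ be the product of the factors in the subtree of $i$ and $\xi_1$ the product of the others, with domains $Y$ and $X$ respectively. Then $Y\subseteq Y_i$, and both $X\cap Y$ and $Y_i-Y$ lie in $s_i$. For $\mathbf y\in\Omega_{Y_i}$ extending $\mathbf s$,
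$$E(\mathbf y)=\{\mathbf z\mid\langle\mathbf s^{\downarrow Y_i-Y},\mathbf z\rangle\in E(\mathbf y^{\downarrow Y})\}.$$
The set $E(\mathbf y^{\downarrow Y})$ takes at most $k$ non-empty values, hence so does $E(\mathbf y)$. Thus $\mu\le k$ and Theorem 1 applies.

For necessity, apply statement 2 of Theorem 1 to the tree with root $\xi_1$ labelled $X$ and a single child $\xi_2$ labelled $Y$.

Now let $k=1$. Projective completability says that $E(\mathbf y')\subseteq E(\mathbf y)$ whenever $\mathbf y,\mathbf y'\in\Omega_Y$ agree on $X\cap Y$ and $E(\mathbf y)\ne\emptyset$. This is $1$-completability. When it holds, the canonical scheme has output set (1), so EGP is correct. Conversely, EGP is a one-state scheme, and every such scheme is deterministic. ∎

In particular, when projective completability fails, no other choice of local tables can repair EGP. Additional states are needed.

## 4. Optimization problems in semiring induced valuation algebras

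We now translate $k$-completability into an equivalent condition on $R$. We then specialize it to EGP and compare the result with the conditions of [15].

### 4.1. The ladder number

**Definition 4.** A *ladder of length $n$* in $R$ consists of elements $a_1,\dots,a_n$ and $b_1,\dots,b_n$ such that, for some $M\in R$,
$$a_\sigma b_\tau=M\ \text{ if }\sigma+\tau>n,\qquad a_\sigma b_\tau<M\ \text{ if }\sigma+\tau\le n .$$
The *ladder number* $\ell(R)\in\{1,2,\dots,\infty\}$ is the supremum of the lengths of ladders in $R$.

Since $a_\sigma b_{n-\sigma}<a_{\sigma+1}b_{n-\sigma}$, the $a_\sigma$ increase strictly, and by symmetry so do the $b_\tau$. Deleting $a_1$ and $b_n$ leaves a ladder of length $n-1$. If $n\ge2$, then $M\ne0$.

Fix a problem over $R$, a node $i$ and $\mathbf s\in\Omega_{s_i}$. For $\mathbf y\in\Omega_{Y_i}$ extending $\mathbf s$, the *inner value* $\alpha(\mathbf y)$ is the product of the factors in the subtree of $i$, evaluated at $\mathbf y$. For $\mathbf z\in\Omega_{d(\phi)-Y_i}$, the *outer value* $\beta(\mathbf z)$ is the product of the other factors, evaluated at $\langle\mathbf s,\mathbf z\rangle$. With $M=\max\phi$ we have
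$$\alpha(\mathbf y)\beta(\mathbf z)\le M,\qquad E(\mathbf y)=\{\mathbf z\mid\alpha(\mathbf y)\beta(\mathbf z)=M\}.\tag{2}$$
So $E(\mathbf y)$ grows with $\alpha(\mathbf y)$, and **every family $\mathcal E(i,\mathbf s)$ is a chain**. By Theorem 1, $\mu$ is then the least number of states of any exact scheme, deterministic or not.

**Theorem 3.** For a commutative selective semiring $R$ and $k\ge1$, the following are equivalent.

1. $\ell(R)\le k$.
2. $k$-completability holds on every valuation algebra induced by $R$.
3. Every problem over $R$ has an exact scheme with $k$ states.

*Proof.* Assume statement 1. Write a family $\mathcal E(i,\mathbf s)$ as $E_1\subsetneq\dots\subsetneq E_n$ with $E_\sigma=E(\mathbf y_\sigma)$, and put $E_0=\emptyset$. Choose $\mathbf z_\tau\in E_{n+1-\tau}-E_{n-\tau}$. Then $\mathbf z_\tau\in E_\sigma$ if and only if $\sigma+\tau>n$. By (2), the elements $\alpha(\mathbf y_\sigma)$ and $\beta(\mathbf z_\tau)$ form a ladder. Hence every problem has
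$$\mu\le\ell(R).\tag{3}$$
Applied to trees with two nodes, this gives statement 2. Statement 2 implies statement 3 by Theorem 2.

Finally, suppose that there is a ladder of length $k+1$. Take two variables $x,y$ with frame $\{1,\dots,k+1\}$. Put the factor $b_x$ at a root labelled $\{x\}$ and the factor $a_y$ at a child labelled $\{y\}$. The set $E(y\mapsto\sigma)$ has exactly $\sigma$ elements. So $\mu=k+1$, and statement 3 fails. ∎

### 4.2. Necessary and sufficient condition for EGP

**Corollary 1.** EGP returns exactly the solutions of every problem over $R$ if and only if, for all $a,b,c,d\in R$,
$$ac=bc=ad\quad\Longrightarrow\quad bd\ge ac.\tag{4}$$
If (4) fails, EGP fails on a product of two unary factors on Boolean variables.

*Proof.* A violation of (4) is the same as a ladder with $(a_1,a_2)=(b,a)$ and $(b_1,b_2)=(d,c)$. Apply Theorems 2 and 3 with $k=1$. The problem constructed in the last proof gives the final statement. ∎

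Being square ordered is the special case $c=a$, $d=b$ of (4).

### 4.3. Two counterexamples

**Counterexample 1.** The sufficient condition of [15] is not necessary.

*Proof.* In $([0,1],\max,\min)$, the premise of (4) gives $b\ge ac$ and $d\ge ac$, so (4) holds. However, $aa=ba$ for $a=1/2$ and $b=1$. ∎

**Counterexample 2.** The necessary condition of [15] is not sufficient. For every $k\ge2$ there is a finite square ordered semiring $Q_k$ with $\ell(Q_k)=k$.

*Proof.* Let $G$ be the set of multiples of $1/(k-1)$ in $[0,1]\cup[3,4]$. Put $h(w)=4$ for $w\in[4,5]$ and $h(w)=w$ otherwise. The elements of $Q_k$ are $0$, $1$, symbols $u_g$ for $g\in G$, and symbols $v_w$ for $w\in h(G+G)$. Order them by $0<v_w<u_g<1$, and order symbols of the same kind by their subscripts.

Let $1$ be the unit, let $u_gu_f=v_{h(g+f)}$, and let every other product of two elements different from $1$ be $0$. This product is commutative and monotone. It is associative, because any product of three elements different from $1$ is $0$. So $Q_k$ is a commutative selective semiring.

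Suppose that $aa=ba\neq0$. Either $a=b=1$, or $a=u_g$ and $b=u_f$ with $h(2g)=h(g+f)$. Since $2g\notin[4,5]$, the second case gives $f=g$. So $a=b$ in both cases, and $Q_k$ is square ordered.

The elements $a_\sigma=u_{(\sigma-1)/(k-1)}$ and $b_\tau=u_{3+(\tau-1)/(k-1)}$ form a ladder of length $k$.

Conversely, take a ladder of length $n\ge2$. The distinct $a_\sigma$ all have the same product with $b_n$, so $b_n\ne1$, and likewise $a_n\ne1$. Since $a_\sigma b_n=a_nb_\tau=M\ne0$, it follows that $a_\sigma=u_{g_\sigma}$ and $b_\tau=u_{f_\tau}$ for some $g_\sigma,f_\tau\in G$. The $n$ distinct numbers $g_\sigma+f_n$ have the same image under $h$, so they lie in $[4,5]$. That interval contains $k$ multiples of $1/(k-1)$, and hence $n\le k$. ∎

Both conditions of [15] quantify over two elements. The semiring $Q_2$ shows that no set of universal conditions on at most three elements can characterize the correctness of EGP. Indeed, in a ladder of length $2$ in $Q_2$, all the sums $g_\sigma+f_2$ and $g_2+f_\tau$ lie in $[4,5]$. So the $g_\sigma$ lie in one of the intervals $[0,1]$ and $[3,4]$ and the $f_\tau$ lie in the other, and the ladder uses all four symbols $u_g$. A subsemiring generated by three elements contains at most three of these symbols. Every such subsemiring therefore satisfies (4), while $Q_2$ does not.

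## 5. Computing the canonical scheme

The canonical scheme is defined in terms of the whole solution set. In this section we obtain it by local computation, and then determine when linear cost is possible.

Join trees are binary here, and each $\psi_i$ is given as a table on $\Omega_{\lambda(i)}$. Any join tree can be made binary by copying labels and giving the copies the identity factor. This may change $\mu$, but (3) continues to hold. Let
$$N=\sum_i|\Omega_{\lambda(i)}|.$$
Semiring operations, comparisons, and accesses to tables and lists have unit cost. The usual upward pass, Collect, finds $M$ and the largest inner value at every $(i,\mathbf s)$ at cost $O(N)$.

### 5.1. Cuts

Let $\mathrm{In}(i,\mathbf s)$ and $\mathrm{Out}(i,\mathbf s)$ be the sets of inner and outer values. They may be exponentially large, and the algorithm never lists them.

To avoid case distinctions, we replace each missing child by a dummy with empty separator and $\mathrm{In}=\{1\}$. Let $j,j'$ be the children of $i$. For $\mathbf t\in\Omega_{\lambda(i)}$, write $\mathbf t_i,\mathbf t_j,\mathbf t_{j'}$ for its restrictions to $s_i,s_j,s_{j'}$. The disjoint decomposition in Section 2.1 gives
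$$\mathrm{In}(i,\mathbf s)=\bigcup_{\mathbf t\,:\,\mathbf t_i=\mathbf s}\psi_i(\mathbf t)\cdot \mathrm{In}(j,\mathbf t_j)\cdot \mathrm{In}(j',\mathbf t_{j'}),\tag{5}$$
$$\mathrm{Out}(j,\mathbf u)=\bigcup_{\mathbf t\,:\,\mathbf t_j=\mathbf u}\mathrm{Out}(i,\mathbf t_i)\cdot\psi_i(\mathbf t)\cdot \mathrm{In}(j',\mathbf t_{j'}),\tag{6}$$
and symmetrically for $j'$. At the root, $\mathrm{Out}(r,\diamond)=\{1\}$.

**Definition 5.** The *cut* of $c\in\mathrm{Out}(i,\mathbf s)$ is the pair $(v^-,v^+)$, where $v^-$ is the largest $v\in\mathrm{In}(i,\mathbf s)$ with $cv<M$, and $v^+$ is the smallest with $cv=M$. If there is no such element, we use the formal symbol $-\infty$ or $+\infty$ respectively. The cut is *proper* if $v^+\ne+\infty$.

The two entries of a cut are consecutive in $\mathrm{In}(i,\mathbf s)\cup\{\pm\infty\}$. So a cut is determined by its upper entry.

**Lemma 2.** Let $h_1<\dots<h_m$ be the upper entries of the proper cuts at $(i,\mathbf s)$. Then $m=|\mathcal E(i,\mathbf s)|$. For $\mathbf y\in\Omega_{Y_i}$ extending $\mathbf s$, let $q$ be the number of these entries that are at most $\alpha(\mathbf y)$. If $q=0$, then $E(\mathbf y)$ is empty. Otherwise it is the $q$-th smallest member of $\mathcal E(i,\mathbf s)$.

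*Proof.* By (2), $\mathbf z\in E(\mathbf y)$ if and only if the upper entry of the cut of $\beta(\mathbf z)$ is at most $\alpha(\mathbf y)$. So $E(\mathbf y)$ depends only on $q$, is empty for $q=0$, and grows strictly with $q$. Each $q\ge1$ occurs, because $h_q$ is an inner value. ∎

### 5.2. The Cut algorithm

Algorithm 1 keeps a sorted list $L(i,\mathbf s)$ of the cuts found so far, initially empty. At a dummy it simply returns $(-\infty,1)$ if $c=M$, and $(1,+\infty)$ otherwise. In line 1, a test that involves $\pm\infty$ counts as passed.

**Algorithm 1.** Cut$(i,\mathbf s,c)$, for $c\in\mathrm{Out}(i,\mathbf s)$.

```
 1  if L(i,s) contains (v⁻,v⁺) with c·v⁻ < M and c·v⁺ = M, return it
 2  v⁻ ← −∞;  v⁺ ← +∞
 3  for every tuple t over λ(i) that extends s
 4      e ← ψ_i(t);  b ← max In(j′, t_j′)
 5      repeat
 6          (a⁻,a⁺) ← Cut(j, t_j, c·e·b)
 7          if a⁻ ≠ −∞ then v⁻ ← max(v⁻, e·a⁻·b)
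 8          if a⁺ = +∞ then leave the repeat loop
 9          (b⁻,b⁺) ← Cut(j′, t_j′, c·e·a⁺)
10          v⁺ ← min(v⁺, e·a⁺·b⁺);  b ← b⁻
11      until b = −∞
12  insert (v⁻,v⁺) into L(i,s) and return it
```

**Lemma 3.** Each call returns the cut of $c$. After the call Cut$(r,\diamond,1)$, each list $L(i,\mathbf s)$ contains all the proper cuts at $(i,\mathbf s)$.

*Proof.* We prove the first statement by upward induction. By (6), the recursive calls receive outer values. A stored cut that passes the test in line 1 is the cut of $c$, because its entries are consecutive. It remains to examine lines 2–12.

Fix $\mathbf t$, and put $A=\mathrm{In}(j,\mathbf t_j)$ and $B=\mathrm{In}(j',\mathbf t_{j'})$. Call $(a,b')\in A\times B$ *good* if $ceab'=M$. A good pair remains good when either entry increases.

Consider a round of the repeat loop that starts with $b$. If $a^+\ne+\infty$, then $(a^+,b)$ is good, so $b^+\le b$. In this case, let the *block* of the round be $\{b'\in B\mid b^+\le b'\le b\}$. If $a^+=+\infty$, let it be $\{b'\in B\mid b'\le b\}$. Each round after the first starts at the predecessor in $B$ of the previous $b^+$. So the loop ends, and the blocks partition $B$.

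The pair $(a^+,b^+)$ is good and the pair $(a^-,b)$ is not, whenever they are defined. Hence, for $b'$ in the block of the round,
$$(a,b')\text{ is good}\iff a\ge a^+.\tag{7}$$
Within this block, the largest product $eab'$ over pairs that are not good is therefore $ea^-b$, and the smallest over good pairs is $ea^+b^+$. By (5), lines 7 and 10 compute the cut of $c$.

For the second statement we make three observations.

- By (7), for each $b'\in B$ the cut of $ceb'$ at $j$ is returned in line 6 of some round.
- Suppose that $a\in A$ and the cut of $cea$ at $j'$ is proper. By (7), some round has $a^+\le a$. Let $a^*$ be the largest such $a^+$. By (7) again, $a$ and $a^*$ form good pairs with the same elements of $B$. So the cut of $cea$ is returned in line 9.
- Since $eab'\in\mathrm{In}(i,\mathbf s)$, the set of good pairs depends on $c$ only through its cut.

Now use downward induction, the root being clear. By (6), an outer value at a child of $i$ has the form $ceb'$ or $cea$, for some $\mathbf t$ and some $c\in\mathrm{Out}(i,\mathbf t_i)$. If its cut is proper, so is the cut of $c$. By induction, lines 2–12 were executed at $(i,\mathbf t_i)$ for a value with the same cut as $c$. By the three observations, that execution obtained the required cut from the child, so the cut is in the child's list. ∎

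**Theorem 4.** For every commutative selective semiring $R$ and every problem over $R$ on a binary join tree, the canonical scheme can be computed at cost $O(N\mu^2)$. Neither $\mu$ nor $\ell(R)$ has to be known, and the implied constant is absolute.

*Proof.* Run Collect and then Cut$(r,\diamond,1)$. By Lemma 2, each $(i,\mathbf s)$ has at most $\mu+1$ cuts. Every execution of lines 2–12 inserts a new one. So the repeat loop is entered at most $(\mu+1)N$ times in total.

Within one repeat loop, $a^+$ increases strictly, because $(a^+,b^-)$ is not good. Hence there are at most $\mu+1$ rounds. Also, $b^+$ decreases strictly. A failed test in line 1 tells us whether the required cut lies above or below the tested one. We can therefore scan $L(j,\mathbf t_j)$ upwards and $L(j',\mathbf t_{j'})$ downwards, resuming each search where the previous one stopped. The scans also locate the insertion points, and only the calls made by this loop change these two lists while it runs. Thus one repeat loop costs $O(\mu)$, excluding lines 2–12 of its recursive calls, which are counted separately. The total is $O(N\mu^2)$.

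By Lemma 3, we now know all the values $h_q$ of Lemma 2. Number each chain $\mathcal E(i,\mathbf s)$ in increasing order. For each $\mathbf t\in\Omega_{\lambda(i)}$ and each pair of states $q,q'$ at $(j,\mathbf t_j)$ and $(j',\mathbf t_{j'})$, form
$$v=\psi_i(\mathbf t)\,h_q\,h'_{q'},$$
where $h_q$ and $h'_{q'}$ are the corresponding values at the children, and a dummy contributes the single value $1$. Then $v$ is the inner value of a tuple $\mathbf y$ that extends $\mathbf t$ and has these states at the children. By Lemma 1, all such tuples have the same set $E(\mathbf y)$.

The canonical scheme has a row with $\mathbf t,q,q'$ exactly when this set is non-empty, and the first entry of that row is the number of the set. Lemma 2 reads off both facts from the position of $v$ in $L(i,\mathbf t_i)$. For fixed $\mathbf t$ and $q$, the value $v$ is monotone in $q'$, so one scan of cost $O(\mu)$ handles all $q'$. This phase also costs $O(N\mu^2)$. ∎

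The scheme is deterministic and backtrack-free, so its runs list the solutions without repetitions or dead ends. One upward pass over its rows counts them in $O(N\mu^2)$ integer operations.

### 5.3. Necessary and sufficient condition for linear cost

A *comparison algorithm* for $R$ is a deterministic algorithm that may add and multiply input values and constants of $R$, but obtains information about the results only by comparing them. It may be tailored to $R$. It *describes the solutions* if it outputs a string of bits that, together with the tree and its labels, determines $c_\phi$. The string need not encode a scheme.

**Theorem 5.** Let $R$ be a commutative selective semiring. Some comparison algorithm describes the solutions of all problems over $R$ on binary join trees at cost $O(N)$ if and only if $\ell(R)<\infty$.

If $\ell(R)=\infty$, then $\Omega(N\log N)$ comparisons are needed in the worst case, even on paths whose labels consist of two Boolean variables.

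*Proof.* Sufficiency follows from Theorem 4 and (3).

For the lower bound, take a ladder of length $n\ge2$ and a permutation $\pi$ of $\{1,\dots,n\}$. Use Boolean variables $x_0,\dots,x_n$ and $y_0,\dots,y_n$. The factor on $(x_{\sigma-1},x_\sigma)$ is $a_{\pi(\sigma)}$ at $(0,1)$, is $0$ at $(1,0)$, and is $1$ elsewhere. The factor on $(y_{\tau-1},y_\tau)$ is defined in the same way with $b_\tau$. Multiply the end factors by the indicators of $x_0=0$, $x_n=1$, $y_0=0$ and $y_n=1$. These $2n$ factors lie on a path with $N=8n$.

In a tuple of non-zero value, each of the two sequences switches exactly once, from $0$ to $1$. If the switches are at $\sigma$ and $\tau$, the value is $a_{\pi(\sigma)}b_\tau$. As $M\ne0$, the solutions correspond to the pairs with $\pi(\sigma)+\tau>n$. Exactly $\pi(\sigma)$ solutions have their $x$-switch at $\sigma$, so $c_\phi$ determines $\pi$.

The algorithm thus has $n!$ different outputs on this tree. Its output depends only on the outcomes of its comparisons, so on some input it makes at least $\log_3 n!$ of them. ∎

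## 6. Two families of semirings

In this section we bound the ladder number, first under an algebraic hypothesis and then under a topological one.

### 6.1. Finitely generated semirings

The next proof rests on the Noetherian property of finitely generated commutative monoids, due to Rédei and Drbohlav [7]. Like Freyd [8], we obtain it from the monoid algebra.

**Theorem 6.** Every finitely generated commutative selective semiring has finite ladder number.

*Proof.* A sum equals one of its terms, so the multiplicative monoid of $R$ has finitely many generators $g_1,\dots,g_m$. Let $\mathbb Q[R]$ be its monoid algebra, with one basis element $[a]$ for each $a\in R$. By Hilbert's basis theorem, this ring is Noetherian. For $b\in R$, consider the ideal
$$J(b)=\{f\in\mathbb Q[R]\mid f\cdot[b]=0\}.$$
Clearly $J(b)\subseteq J(bb')$.

We claim that only finitely many ideals $J(b)$ occur. Otherwise, take an infinite sequence of elements with pairwise different ideals, and write each as a monomial in $g_1,\dots,g_m$. By Dickson's lemma, some infinite subsequence has coordinatewise non-decreasing exponent vectors. Its ideals form a strictly increasing chain, which is impossible.

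In a ladder of length $n$ we have $a_nb_\tau=M$ for all $\tau$. Therefore
$$[a_n]-[a_\sigma]\in J(b_\tau)\iff a_\sigma b_\tau=M\iff\sigma+\tau>n .$$
So $J(b_1),\dots,J(b_n)$ are pairwise different, and $n$ is at most the number of ideals that occur. ∎

**Corollary 2.** Let $G$ be a finite subset of any commutative selective semiring $R$. There is a number $k$, depending only on $R$ and $G$, such that every problem whose table entries are products of elements of $G$ has an exact scheme with $k$ states. On a binary join tree, such a scheme is computed at cost $O(Nk^2)$.

*Proof.* Apply Theorems 6, 3 and 4 to the subsemiring generated by $G$. ∎

So, for a fixed finite library of factors, no cancellativity condition is needed to describe all solutions at linear cost. This holds although the number of inner values may grow without bound.

### 6.2. Continuous semirings

Call $R$ *continuous* if $S=R$ or $S=R-\{0\}$ is a multiplicative submonoid that is a real interval with its usual order, and multiplication is continuous on $S\times S$.

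**Lemma 4.** Let $R$ be continuous with $\ell(R)\ge3$. Let $w_1,\dots,w_n,\theta$ be positive integers with $\theta\le\sum_p w_p$. Then $\{\mathbf x\in\{0,1\}^n\mid\sum_p w_px_p\ge\theta\}$ is the solution set of a product of unary factors over $R$.

*Proof.* Take a ladder of length $3$. Its elements are non-zero, so they lie in $S$. For $a\in S$, the set $aS$ is an interval containing $a$.

We have $a_2\notin a_3S$. Indeed, $a_2=a_3t$ would give
$$a_2b_1=t\,a_3b_1=t\,a_3b_3=a_2b_3=M.$$
The interval $a_3S$ contains both $M$ and $a_3>a_2$, so $M>a_2$. The interval $a_1S$ contains $a_1<a_2$ and $M=a_1b_3$. Hence $a_2=a_1u$ for some $u\in S$, and necessarily $u>1$. In the same way $b_2=b_1v$ with $v>1$. By symmetry we may assume $u\ge v$. With $c=a_1b_1$, we obtain
$$cu=a_2b_1<M,\qquad cu^2\ge a_2b_2=M,\qquad Mu=a_1b_3u=a_2b_3=M.$$

By the intermediate value theorem, there is $g\in[1,u]$ with $g^\theta=u$. Then $Mg=M$, so the sequence $cg^e$ for $e=0,1,2,\dots$ is non-decreasing and bounded by $M$. It is below $M$ at $e=\theta$ and equals $M$ at $e=2\theta$. Let $e_0>\theta$ be the first exponent at which it equals $M$. The valuation
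$$\phi(\mathbf x)=c\,g^{e_0-\theta}\prod_p g^{w_px_p}$$
attains its maximum $M$ exactly when $\sum_p w_px_p\ge\theta$. The constant can be absorbed into one of the factors. ∎

The next proof uses a variant of the threshold function of Hosaka, Takenaga and Yajima [10], and adapts the argument in [1] from variable orders to trees. A related lower bound for decomposable circuits is due to de Colnet [6].

**Theorem 7.** A continuous commutative selective semiring has ladder number $1$, $2$ or $\infty$. In the last case, for every $m\ge1$ there is a product of unary factors on $36m^2$ Boolean variables with the following property: on every binary join tree whose labels have at most $m$ variables, every exact scheme has more than $2^m$ states.

*Proof.* Suppose that $\ell(R)\ge3$. Arrange the variables as a $6m\times6m$ matrix. Put $D=6m+1$, and give cell $(\sigma,\tau)$ the weight $D^\sigma+D^{6m+\tau}$. The digits in base $D$ of the weight of a Boolean matrix record its row and column sums. Let $\theta$ be the weight of a matrix in which all these sums are $3m$, and take $\phi$ from Lemma 4.

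For a set $Z$ of cells, let $\rho(Z)$ be the larger of the number of rows and the number of columns that $Z$ meets. This function is subadditive. Given a tree as in the statement, choose a lowest node $i$ with $\rho(Y_i-s_i)>m$. One exists, because the root qualifies. The set $Y_i$ is the union of $\lambda(i)$ and at most two sets $Y_j-s_j$. Hence $\rho(Y_i)\le3m$, and $Y_i$ lies in a $3m\times3m$ submatrix.

Any $\mathbf y\in\Omega_{Y_i}$ can be extended to a filling $P$ of that submatrix. Up to the order of rows and columns, it then extends to
$$\begin{pmatrix}P&\bar P\\ \bar P&P\end{pmatrix},$$
where $\bar P$ is the entrywise complement of $P$. This matrix has weight exactly $\theta$. So $E(\mathbf y)$ is non-empty, and it contains an extension that fails for every tuple over $Y_i$ of smaller weight. Tuples of different weights therefore have different non-empty sets $E(\mathbf y)$.

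The set $Y_i-s_i$ contains $m+1$ cells in distinct rows or $m+1$ cells in distinct columns. Assign these freely, and set the rest of $Y_i$ to $0$. The resulting $2^{m+1}$ tuples agree on $s_i$ and have different weights. Thus $\mu>2^m$, and Theorem 1 gives the bound on the number of states. Since $m$ is arbitrary, (3) gives $\ell(R)=\infty$. ∎

A label with more than $m$ Boolean variables already forces $N>2^m$. So, for this valuation, either $N$ or $\mu$ exceeds $2^m$ on every binary join tree.

**Example 1.** All three values occur on $S=[0,1]$, with a zero adjoined in the last two cases.

- The product $\min(a,b)$ gives $\ell=1$, by Counterexample 1.
- The product $\max(a,b)$ gives $\ell=2$. The two endpoints, taken on both sides, form a ladder. A ladder of length $3$ would give $M=a_2b_2\le\max(a_2b_1,a_1b_2)<M$.
- The truncated sum $\min(1,a+b)$ gives $\ell=\infty$, since $0,\tfrac12,1$ on both sides form a ladder of length $3$.

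Table 1 collects the conditions on the semiring.

| Requirement on all problems over $R$ | Conditions in [15] | Necessary and sufficient condition |
|---|---|---|
| EGP returns exactly the solutions | Square cancellative on image (sufficient); square ordered (necessary) | $\ell(R)=1$, that is, (4) |
| An exact scheme with $k$ states exists | Not considered for $k>1$ | $\ell(R)\le k$ |
| Some comparison algorithm describes the solutions at cost $O(N)$ | Cancellativity conditions (sufficient) | $\ell(R)<\infty$ |

*Table 1. Conditions for obtaining all optimal solutions over a commutative selective semiring.*

## 7. Conclusions

Projective completability is the first level of a hierarchy whose $k$-th level characterizes deterministic completion with $k$ states. For commutative selective semirings, the level is the ladder number. This gives the exact condition for EGP, which lies strictly between the two conditions of [15].

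When that condition fails, Algorithm 1 still yields a description of all solutions, with the fewest states possible on the given binary tree. Its cost is linear for every semiring for which any comparison algorithm has linear cost, and these include all finitely generated ones.

One question remains open: which semirings of infinite ladder number have memory bounded by a polynomial in $N$? Theorem 7 shows that no continuous one does.
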